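# Optimal Query Exponents for Multi-Agent RL in Markov Games With a Noiseless Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chi, Wei and Chen (2022) learn an $\varepsilon$-approximate coarse correlated equilibrium (CCE) of a Markov game from $\widetilde O(H^4SD/\varepsilon^2)$ simulator calls. Here $H$ is the horizon, $S$ is the number of states, and $D$ is the sum of the players' action counts. Their lower bound rests entirely on random transitions. We ask how far their upper bound can be improved when the game is deterministic.

For any number of players and any $\varepsilon\le\sqrt H$, we show that
$$\widetilde O\bigg(\min\bigg\{\frac{H^4SD}{\varepsilon^2},\ \frac{H^{5/2}SD^{3/2}}{\varepsilon}\bigg\}\bigg)$$
queries suffice. Two lower bounds show that these exponents are optimal. First, $\widetilde\Omega(H^{5/2}S/\varepsilon)$ queries are needed for large $S$, even when $D$ is polylogarithmic. Second, when $D\ge H^3/\varepsilon^2$, the original bound cannot be improved, even for deterministic two-player zero-sum games. Together, these results determine all achievable bounds $\widetilde O(D^\kappa SH^\alpha\varepsilon^{-\beta})$ with $\kappa\ge1$ and $\varepsilon\le1$.

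**Keywords:** Markov games, coarse correlated equilibrium, deterministic simulator, query complexity, lower bounds

## 1 Introduction

A Markov game with $m$ players has $\prod_iA_i$ joint actions at each state, where $A_i$ is the number of actions of player $i$. A central goal of multi-agent reinforcement learning is to find an equilibrium without paying for all of them.

With a generative model, the algorithm Q-FTRL of Li et al. (2022) achieves this. It finds a Markov $\varepsilon$-CCE from $\widetilde O(HSDK)$ samples, where
$$D:=\sum_{i=1}^mA_i,\qquad K:=\frac{H^3}{\varepsilon^2}.$$
This is minimax-optimal for fixed $m$ (see also Chen et al., 2026). However, the matching lower bound uses a noisy single-agent problem padded with irrelevant opponents. It does not measure the cost of the interaction between players. That cost is all that remains when the simulator is deterministic, as it is for many board games and physics engines.

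**Example: existing methods in deterministic games.** With one player, removing the noise lowers the cost from $HSDK$ to $HSD$. With several players, the standard methods give no comparable gain.

- *Reading the whole game* costs $HS\prod_iA_i$ queries.
- *Q-FTRL* samples the opponents' actions. This reintroduces noise, and its guarantee is unchanged.
- *Optimistic dynamics* need only about $1/\varepsilon$ iterations in normal-form games (Daskalakis et al., 2021; Soleymani and Piliouras, 2026). Each iteration uses exact expected payoffs, which depend on all joint actions.

**Key issues and our main contributions.** We study the following problem.

> **Question:** *how far can the bound $H^4SD/\varepsilon^2$ be lowered in deterministic games, while staying polynomial in $D$?*

We show that the factor $K$ can be replaced by $\min\{K,\sqrt{DK}\}$, and that these exponents are optimal.

- A new algorithm uses $\widetilde O(HSD\sqrt{DK})$ queries when $D\le K$ and $\varepsilon\le\sqrt H$ (Theorem 1).
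- For large $S$, every algorithm needs $\widetilde\Omega(HS\sqrt K)$ queries, even when $D$ is polylogarithmic (Theorem 2).
- For $D\ge K$, every algorithm needs $\widetilde\Omega(HSDK)$ queries, so Q-FTRL remains optimal (Theorem 3).

The case $H=S=1$ also settles the exponent of $\varepsilon$ for exact payoff queries in normal-form games. Among algorithms polynomial in $D$, the optimal dependence is $1/\varepsilon$, up to logarithms.

**Other related works.** Regret minimization finds an $\varepsilon$-CCE of a normal-form game with a number of payoff queries proportional to $\varepsilon^{-2}$ (Goldberg and Roth, 2016). Grigoriadis and Khachiyan (1995) obtained the same dependence for zero-sum games.

The closest lower bound is that of Hart and Nisan (2018); see also Babichenko and Barman (2015). Hart and Nisan hide a long random path in the hypercube, in the spirit of Aldous (1983), and show that exact equilibria need exponentially many queries. Their result does not determine the exponent of $\varepsilon$. We borrow their hidden path, but fill the cube with many paths. For two-player zero-sum matrix games, Fearnley and Savani (2016) prove an $\Omega(A^2)$ bound at accuracy of order $1/A$.

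Several other ingredients are borrowed:

- The outer loop of our algorithm is the dual cutting-plane scheme of Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2015), whose oracles require expected payoffs.
- Viewing unilateral gains as a flow follows Candogan et al. (2011) and Hart and Nisan (2018).
- The variance bonus follows Li et al. (2022), building on Azar et al. (2013).
- Our auditing player is a version of the kibitzer of Borgs et al. (2010), also used by Foster et al. (2023).
- The one-step instance behind Theorem 3 is a planted-row construction of a familiar kind (compare Clarkson et al., 2012).

**Paper organization and notation.** Section 2 gives the model, and Section 3 gives the algorithm and results. Section 4 isolates a routing lemma. Section 5 proves the theorems, with auxiliary proofs in the appendices.

We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$ and put $L:=\log(eK)$. The letters $c$ and $C$ denote small and large universal constants. The symbols $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors in $HSD/\varepsilon$. Throughout, $0<\varepsilon\le H$.

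## 2 Background and models

**Deterministic Markov games.** There are $S$ states, $H$ steps and $m$ players. If the joint action $\boldsymbol a=(a_1,\dots,a_m)$ is played in state $s$ at step $h$, player $i$ receives $r_{i,h}(s,\boldsymbol a)\in[0,1]$ and the next state is $P_h(s,\boldsymbol a)$. A two-player game is *zero-sum* if the two rewards add up to a constant at each step.

**Policies and equilibria.** A Markov policy $\pi$ assigns a distribution $\pi_h(\cdot\mid s)$ over joint actions to each pair $(h,s)$. Let $V_i^\pi(s)$ be player $i$'s expected total reward from initial state $s$. Let $V_i^{\star,\pi_{-i}}(s)$ be the most she can obtain with a Markov policy executed independently of the others. As in Li et al. (2022), $\pi$ is an *$\varepsilon$-CCE* if
$$\mathsf{gap}(\pi):=\max_{i,s}\big\{V_i^{\star,\pi_{-i}}(s)-V_i^\pi(s)\big\}\le\varepsilon.$$
An $\varepsilon$-Nash equilibrium is an $\varepsilon$-CCE that is a product policy.

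**Noiseless simulator.** A query $(h,s,\boldsymbol a)$ returns the next state and all rewards. Algorithms may be randomized, adaptive and computationally unbounded.

A class of games *needs $N$ queries* if every algorithm making at most $N$ queries fails to return an $\varepsilon$-CCE with probability at least $1/2$ on some game in the class.

## 3 Query-efficient learning with a noiseless simulator

### 3.1 Algorithm description

Set
$$\gamma:=\frac{\varepsilon}{32H},\qquad\lambda:=\frac\gamma H,\qquad\widehat V_{i,H+1}:=0.$$
The algorithm treats the steps $h=H,\dots,1$ in turn and handles each state $s$ separately.

**Notation.** Fix $(h,s)$ and let
$$Q_i(\boldsymbol a):=r_{i,h}(s,\boldsymbol a)+\widehat V_{i,h+1}\big(P_h(s,\boldsymbol a)\big).$$
Let $\mathcal D$ be the set of the $D$ pairs $d=(i,b)$ in which $b$ is an action of player $i$. Define
$$R_{i,b}(\boldsymbol a):=Q_i(b,\boldsymbol a_{-i})-Q_i(\boldsymbol a),\qquad \ell_d(\boldsymbol a):=R_d(\boldsymbol a)-\lambda R_d(\boldsymbol a)^2.$$
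Reading the vector $R(\boldsymbol a)$ costs at most $D$ queries. The truncation in (2) below ensures that $0\le Q_i\le H-h+1$, so $|R_d|\le H$ and $|\ell_d|\le2H$.

**Main steps.** Start with $Y=\Delta(\mathcal D)$ and an empty list of joint actions.

1. *Cut.* Let $y$ be the centroid of $Y$. Call $\mathsf{Walk}(y)$ to obtain $\boldsymbol a$ with $\langle y,\ell(\boldsymbol a)\rangle\le\gamma$. Add $\boldsymbol a$ to the list, and intersect $Y$ with $\{y':\langle y',\ell(\boldsymbol a)\rangle>\gamma\}$.
2. *Policy.* Repeat Step 1 until some distribution $\mu$ on the list satisfies
$$\mathbb E_\mu[\ell_d]\le2\gamma\qquad\text{for all }d\in\mathcal D.\tag{1}$$
Set $\widehat\pi_h(\cdot\mid s)=\mu$.
3. *Value.* With the bonus $\beta_i:=4\gamma+4\lambda\mathsf{Var}_\mu(Q_i)$, set
$$\widehat V_{i,h}(s):=\min\{\mathbb E_\mu[Q_i]+\beta_i,\ H-h+1\}.\tag{2}$$

**The subroutine $\mathsf{Scan}(\theta,j)$.** The input is a vector $\theta$ and an index $j$ with $\theta_j<0$. Draw a *debt* uniformly from $(0,|\theta_j|)$. Read the other entries in uniformly random order, and return the first index at which their running sum reaches the debt. If there is none, return STOP.

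Let $p_{jk}$ be the probability of returning $k$. For $\theta_k>0$, define the *residual*
$$\rho_k:=\theta_k-\sum_{j:\theta_j<0}|\theta_j|\,p_{jk}.$$
Lemma 1 shows that it is nonnegative.

**The subroutine $\mathsf{Walk}(y)$.** The centroid $y$ has positive entries. Let $x$ be the product distribution with marginals $x_i(b)\propto y_{i,b}$, and put
$$\Sigma(\boldsymbol a):=\sum_dy_dR_d(\boldsymbol a),\qquad v(\boldsymbol a):=\sum_dy_dR_d(\boldsymbol a)^2.$$
The required condition $\langle y,\ell(\boldsymbol a)\rangle\le\gamma$ is the same as
$$\Sigma(\boldsymbol a)\le\lambda\big(H+v(\boldsymbol a)\big).\tag{3}$$

Split each $d$ into $\lceil Dy_d\rceil$ *slots* labelled $d$. Give each such slot the value $y_dR_d(\boldsymbol a)/\lceil Dy_d\rceil$. The resulting vector $\theta(\boldsymbol a)$ has at most $2D$ entries, sums to $\Sigma(\boldsymbol a)$, and satisfies
$$\|\theta(\boldsymbol a)\|_2^2\le v(\boldsymbol a)/D.\tag{4}$$

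1. Draw $\boldsymbol a\sim x$ and $d\sim y$. Accept $\boldsymbol a$ with probability $(H+R_d(\boldsymbol a)^2)/(2H^2)$, and repeat until acceptance.
2. Read $R(\boldsymbol a)$. If (3) holds, return $\boldsymbol a$. Otherwise choose a positive slot of $\theta(\boldsymbol a)$ with probability proportional to its residual.
3. Let $(i,b)$ be the label of the chosen slot, and move to $\boldsymbol a'=(b,\boldsymbol a_{-i})$. Run $\mathsf{Scan}(\theta(\boldsymbol a'),j)$ from a uniformly random slot $j$ labelled $(i,a_i)$. On STOP, return $\boldsymbol a'$. Otherwise repeat this step from $\boldsymbol a'$ with the returned slot.

### 3.2 Main results

**Theorem 1 (upper bound).** *On every deterministic game, the algorithm returns an $\varepsilon$-CCE with probability one. Its expected number of queries is at most*
$$C\,HSD\big(\sqrt{DK}+D+H\big)L.$$

**Theorem 2 (lower bound with few actions).** *Suppose $\varepsilon\le cH/L^6$. There are $m\le CL$ and action sets with $D\le CL^4$ for which the following statements hold.*

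*(a) If $H\ge2$ and $S\ge\exp(CL^2)$, deterministic games need $cH^{5/2}S/(\varepsilon L^{11})$ queries, even when the rewards are known.*

*(b) For all $H,S\ge1$, deterministic games need $cH^2S/(\varepsilon L^{10})$ queries.*

**Theorem 3 (lower bound with many actions).** *Suppose $H,A\ge2$, $\varepsilon\le cH$, $S\ge51\sqrt H$ and $A/\log A\ge CH$. Deterministic two-player zero-sum games with known rewards and $A$ actions per player need*
$$c\,\frac{HSA}{\log A}\min\Big\{K,\frac{A}{\log A}\Big\}\quad\text{queries}.$$

**Two-player zero-sum games.** Theorem 3 also applies to Nash equilibria. It gives the rate $\widetilde\Theta(\min\{H^4SA/\varepsilon^2,\ HSA^2\})$. Up to logarithms, nothing beats the better of running Q-FTRL and reading the whole game.

**Optimality of the exponents.** The three theorems combine into an exact trade-off.

**Corollary 1.** *Fix $\kappa\ge1$. Consider algorithms that return an $\varepsilon$-CCE with probability at least $3/4$ for all deterministic games and all $\varepsilon\le1$. One of them uses $\widetilde O(D^\kappa SH^\alpha\varepsilon^{-\beta})$ queries if and only if*
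$$\alpha\ge\max\{5/2,\ 7-3\kappa\}\qquad\text{and}\qquad\beta\ge\max\{1,\ 4-2\kappa\}.$$

Q-FTRL is the endpoint $(\kappa,\alpha,\beta)=(1,4,2)$. The other endpoint is $(3/2,5/2,1)$. Beyond it, no polynomial in $D$ buys a further improvement.

## 4 Routing a flow while reading few entries

Think of the negative entries of $\theta$ as flow entering a vertex and of the positive entries as flow leaving it. The routine $\mathsf{Scan}$ is the classical matching of parentheses, applied to real masses in random order. The next lemma says that it respects the flow and usually reads few entries.

**Lemma 1.** *Let $\theta\in\mathbb R^J$. For $\theta_j<0$, let $t_j$ be the expected number of entries read by $\mathsf{Scan}(\theta,j)$, counting runs that end in STOP as zero.*

*(a) STOP is possible only if $\sum_k\theta_k<0$.*

*(b) All residuals are nonnegative. If $\sum_k\theta_k\ge0$, they sum to $\sum_k\theta_k$.*

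*(c) $\sum_{j:\theta_j<0}|\theta_j|\,t_j\le16J\|\theta\|_2$.*

For $J$ entries of equal magnitude and balanced signs, a scan thus reads $O(\sqrt J)$ entries on average. The proof is in Appendix A.

## 5 Proof of Theorems 1–3

### 5.1 Proof of Theorem 1

**Step 1: the cost of a walk.** By Lemma 1(a), any joint action returned by $\mathsf{Walk}$ satisfies (3).

Let $Z:=\mathbb E_x[H+v]\ge H$. The rejection step takes $2H^2/Z\le2H$ trials on average, at two queries each. It produces $\boldsymbol a$ with probability $x(\boldsymbol a)(H+v(\boldsymbol a))/Z$.

View the walk as a Markov chain on pairs $(\boldsymbol a,k)$ with $\theta_k(\boldsymbol a)>0$, killed at STOP. Let $\mathcal K$ be its substochastic kernel, and define the measure $f(\boldsymbol a,k):=x(\boldsymbol a)\theta_k(\boldsymbol a)$. For $\boldsymbol a'=(b,\boldsymbol a_{-i})$ we have
$$x(\boldsymbol a)\,y_{i,b}\,R_{i,b}(\boldsymbol a)=-x(\boldsymbol a')\,y_{i,a_i}\,R_{i,a_i}(\boldsymbol a').$$
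Hence, starting from $f$, the mass arriving at a negative slot $j$ of $\boldsymbol a'$ is exactly $x(\boldsymbol a')|\theta_j(\boldsymbol a')|$. It follows that
$$(f-f\mathcal K)(\boldsymbol a,k)=x(\boldsymbol a)\rho_k(\boldsymbol a)\ge0.$$

The chain is started only when (3) fails. By Lemma 1(b), its initial subprobability measure therefore satisfies
$$\nu(\boldsymbol a,k)=\frac{x(\boldsymbol a)(H+v(\boldsymbol a))}{Z}\cdot\frac{\rho_k(\boldsymbol a)}{\Sigma(\boldsymbol a)}\le\frac{(f-f\mathcal K)(\boldsymbol a,k)}{\lambda Z}$$
on its support. Telescoping gives $\sum_{t\ge0}\nu\mathcal K^t\le f/(\lambda Z)$. In particular, the walk ends almost surely.

Reading a slot costs at most one query. By Lemma 1(c) and (4), the scans that do not end in STOP have expected total cost at most
$$\frac{32\sqrt D\,\mathbb E_x\sqrt v}{\lambda Z}\le\frac{16\sqrt D}{\lambda\sqrt H}=512\sqrt{DK},$$
where we used $2\sqrt{Hv}\le H+v$. The initial read and the final scan cost $O(D)$. So one walk costs $O(\sqrt{DK}+D+H)$ queries in expectation.

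**Step 2: the number of cuts.** Grünbaum (1960) proved that a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. After $t$ cuts, the relative volume of $Y$ is therefore at most $(1-1/e)^t$.

Suppose (1) is still infeasible. By the minimax theorem, some $y^*$ satisfies $\langle y^*,\ell(\boldsymbol a)\rangle>2\gamma$ for every listed $\boldsymbol a$. Since $|\ell_d|\le2H$, the set $Y$ contains
$$(1-\delta)y^*+\delta\,\Delta(\mathcal D),\qquad\delta:=\gamma/(4H),$$
which has relative volume $\delta^{D-1}$. Thus there are $O(D\log(4H/\gamma))=O(DL)$ cuts for each $(h,s)$. Together with Step 1, this proves the query bound.

**Step 3: one-step inequalities.** Fix $i$ and write $\widehat V:=\widehat V_{i,h}(s)$. For $\boldsymbol a\sim\mu$, let $\xi:=Q_i(\boldsymbol a)-\widehat V$. By (2),
$$-\mathbb E\xi\le\beta_i\le4\gamma+4\lambda\mathbb E\xi^2.\tag{5}$$
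For a deviation $b$, let $\xi_b:=Q_i(b,\boldsymbol a_{-i})-\widehat V$. We claim that
$$\mathbb E\xi_b\le2\lambda\mathbb E\xi_b^2.\tag{6}$$
If $\widehat V=H-h+1$, then $\xi_b\le0$ and the claim holds. Otherwise $\beta_i\le H$ and $\mathbb E\xi^2=\mathsf{Var}_\mu(Q_i)+\beta_i^2$. Since $R_{i,b}=\xi_b-\xi$, condition (1) gives
$$\mathbb E\xi_b=\mathbb ER_{i,b}-\beta_i\le2\lambda\mathbb E\xi_b^2+\big(2\gamma+2\lambda\mathsf{Var}_\mu(Q_i)\big)+2\lambda\beta_i^2-\beta_i.$$
The term in parentheses equals $\beta_i/2$, and $2\lambda\beta_i^2\le2\gamma\beta_i\le\beta_i/2$. This proves (6).

**Step 4: summing over the horizon.** Let $X_1,\dots,X_{H+1}\in[0,H]$ be an adapted process whose increments $\xi_h$ satisfy
$$\mathbb E_h\xi_h\le4\gamma+4\lambda\mathbb E_h\xi_h^2,$$
where $\mathbb E_h$ conditions on the past. Put $U:=\mathbb E\sum_h\xi_h^2$. Summing the identity
$$\xi_h^2=(H-X_{h+1})^2-(H-X_h)^2+2(H-X_h)\xi_h$$
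gives $U\le H^2+8\gamma H^2+8\gamma U$. Since $\gamma\le1/32$, we get $U\le2H^2$. Therefore
$$\mathbb E[X_{H+1}-X_1]\le12\gamma H.\tag{7}$$

Now take $X_h=\sum_{t<h}r_{i,t}+\widehat V_{i,h}(s_h)$. Under any deviation of player $i$, inequality (6) lets us apply (7) to $X_h$. Under $\widehat\pi$, inequality (5) lets us apply it to $H-X_h$. Adding the two conclusions gives $\mathsf{gap}(\widehat\pi)\le24\gamma H\le\varepsilon$. ∎

### 5.2 A reduction for the lower bounds

A *test system* has $n$ *subjects*, who choose a joint action $z=(z_1,\dots,z_n)$. Subject $j$ has a list $\Phi_j$ of *tests*, which are functions $\phi(z)\in\{\pm1\}$. The action sets and list lengths are known. A query evaluates one test at one joint action.

For a distribution $\mu$ over joint actions, define
$$g_j(\mu):=\max_{\phi\in\Phi_j}\mathbb E_\mu\phi,\qquad g(\mu):=\frac1n\sum_jg_j(\mu).$$

For $\zeta\ge0$, the system is *$\zeta$-fair* if two conditions hold for every $j$.

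- The list $\Phi_j$ contains a pair of opposite tests. In particular, $g_j\ge0$.
- Subject $j$ has a mixed action under which every test in $\Phi_j$ has mean at most $\zeta$, whatever the other subjects play.

A distribution over systems is *$(N_0,\eta)$-hard* if every algorithm making at most $N_0$ queries outputs a $\mu$ with $g(\mu)<\eta$ with probability at most $1/10$. Hardness is preserved when $\eta$ decreases.

**Lemma 2.** *Suppose a distribution over $\zeta$-fair systems is $(N_0,\eta)$-hard. Consider deterministic games played by the $n$ subjects and an auditor whose actions are the tests. These games need $HSN_0/240$ queries in each of the following cases.*

*(a) $H\ge2$, $S\ge(51n\sqrt H)^n$, and*
$$\zeta\le\frac{\eta}{4n},\qquad\eta\le\frac1{4\sqrt{nH}},\qquad\varepsilon\le\frac{\eta H^{3/2}}{2500n^2}.$$
*In this case the rewards are known, and the games are zero-sum if $n=1$.*

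*(b) $\zeta=0$ and $\varepsilon\le\eta H/(6n)$.*

*Proof.* We prove (a) in four steps and then adapt the argument to (b).

**Step 1: the game.** Put $T=\lfloor H/2\rfloor$, $H'=H-T$ and $G=\lceil24n\sqrt H\rceil$. Fill the state space with as many disjoint copies of the box $\{-G,\dots,G\}^n$ as fit. These cover $S'\ge S/2$ states. The other states are absorbing and have the same rewards as the center of a box. We write $u=(u_1,\dots,u_n)$ for the position in a box.

A *cell* is a pair $(h,s)$ with $h\le T$ and $s$ in a box. Draw an independent test system for every cell.

- During the first $T$ steps, all rewards are zero. If the auditor picks $\phi\in\Phi_j$ and the subjects play $z$, then $u_j$ increases by $\phi(z)$. Boundary states never move.
- During the last $H'$ steps, the state is fixed. At each step, subject $j$ receives $\frac12(1-u_j/G)$, and the auditor receives $\frac12(1+\sum_ju_j/(nG))$.

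**Step 2: most cells remain unsolved.** Call a cell *solved* if the subjects' marginal of the output policy there has $g<\eta$.

Fix a cell. We can simulate the learner by sampling all other systems ourselves, and stop if it tries to query this cell more than $N_0$ times. Each query to the cell requires only one test value. Hardness shows that the cell is solved with at most $N_0$ queries with probability at most $1/10$.

There are $TS'\ge HS/6$ cells, so at most a fraction $1/40$ of them receive more than $N_0$ queries. The expected solved fraction is thus at most $1/8$. By Markov's inequality, with probability at least $1/2$, at least three quarters of the cells are unsolved.

Fix such a game and output policy $\pi$. It remains to show that $\mathsf{gap}(\pi)>\varepsilon$.

**Step 3: the auditor visits many unsolved cells.** Consider the following deviation. The auditor picks $j$ uniformly. In an unsolved cell, she plays the best test in $\Phi_j$ with probability $\eta/g$. In all remaining cases she plays a uniformly random member of the opposite pair in $\Phi_j$.

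In an interior cell, given $j$, the increment of $u_j$ is a sign with some mean $\delta_j$. This mean is $\eta g_j/g$ if the cell is unsolved, and zero otherwise.

Start from a uniformly random box state. Compare the trajectory with simple random walk stopped at the boundary. A sign with mean $\delta$ has relative entropy at most $\delta^2$ with respect to an unbiased sign. So the relative entropy per step is at most $\frac1n\sum_j\delta_j^2\le n\eta^2$. By Pinsker's inequality, the two path laws differ in total variation by at most $\sqrt{Tn\eta^2/2}\le1/8$.

For simple random walk, Doob's inequality bounds the expected maximal displacement of each coordinate by $2\sqrt H$. The probability of meeting the boundary is therefore at most $n(2\sqrt H+1)/G\le1/8$. Until then, the walk agrees with the walk on the torus, which is uniform at every time.

Consequently, the auditor spends at least $T(\frac34-\frac18-\frac18)=T/2$ expected steps in unsolved interior cells. Each such step raises $\sum_ju_j$ by $\eta$ in expectation. So for some initial state $s$, she raises $\sum_ju_j$ by at least $\eta T/2$ in expectation.

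**Step 4: adding the incentive constraints.** Call the auditor player $0$. The rewards satisfy
$$V_0^\pi(s)+\frac1n\sum_jV_j^\pi(s)=H'.$$
By fairness, subject $j$ has a deviation under which $u_j$ rises by at most $\zeta T$ in expectation. Add the auditor's gain to the average of the subjects' gains. The initial position cancels, leaving
$$2\,\mathsf{gap}(\pi)\ge\frac{H'}{2G}\Big(\frac{\eta T}{2n}-\zeta T\Big)\ge\frac{H'T\eta}{8Gn}.$$
Since $H'T\ge H^2/6$ and $G\le25n\sqrt H$, we obtain
$$\mathsf{gap}(\pi)\ge\frac{\eta H^{3/2}}{2400n^2}>\varepsilon.$$

**Case (b).** Let the state never change, and attach an independent system to each of the $HS$ pairs $(h,s)$. If the auditor picks $\phi\in\Phi_j$, she receives $(1+\phi)/2$, subject $j$ receives $(1-\phi)/2$, and every other subject receives $1/2$. Step 2 applies unchanged.

The rewards sum to $(n+1)/2$ at each step. Every subject can secure $1/2$, and the auditor can obtain at least $(1+g)/2$. So for some initial state, the players' gains sum to at least $3H\eta/8$. Hence $\mathsf{gap}(\pi)\ge3H\eta/(16n)>\varepsilon$. ∎

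### 5.3 Proof of Theorems 2–3 and Corollary 1

We use two hard distributions, both constructed in Appendix B.

**Lemma 3.** *Let $n\ge5$, let $1\le k\le n/2$ be an integer, and put $q=2^{-k}$. There is a $\big(\frac1{3200n^5q},\frac q{32n^4}\big)$-hard distribution over $0$-fair systems with $n$ subjects, at most $40$ actions per subject, and $O(n^4)$ tests in total.*

**Lemma 4.** *Let $\eta\le1/4$, $B\ge2$ and $B/\log B\ge C/\eta^2$. There is a $\big(\frac{cB}{\eta^2\log B},\eta\big)$-hard distribution over $(\eta/4)$-fair systems with one subject, $2B$ actions and $3B+2$ tests.*

*Proof of Theorem 2.* Take $n=\lceil\log_2K\rceil+5\le6L$. For part (a), let $\eta=2500n^2/\sqrt K$. For part (b), let $\eta=6n\varepsilon/H$. In both cases, let $q=2^{-k}$ lie in $[32n^4\eta,64n^4\eta)$.

The assumption on $\varepsilon$ gives $k\ge1$, and $q\ge K^{-1/2}$ gives $k\le n/2$. Lemma 3 provides a $(c/(n^9\eta),\eta)$-hard distribution. In part (a), the assumptions also give $\eta\le1/(4\sqrt{nH})$ and $S\ge(51n\sqrt H)^n$. Apply the corresponding part of Lemma 2. ∎

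*Proof of Theorem 3.* Let $K'=\min\{K,A/(C'\log A)\}$ for a large constant $C'$. The assumptions ensure that $K'\ge10^8H$.

Apply Lemma 4 with $B=\lfloor A/4\rfloor$ and $\eta=2500/\sqrt{K'}$. Then apply Lemma 2(a) with $n=1$. Duplicating actions gives each player exactly $A$ of them without changing the problem. ∎

*Proof of Corollary 1.* If $D\ge K$, run Q-FTRL. By Theorem 2 of Li et al. (2022), it returns an $\varepsilon$-CCE with probability at least $3/4$ from $\widetilde O(HSDK)$ queries. If $D<K$, run our algorithm and stop it at four times the bound of Theorem 1.

For $\varepsilon\le\sqrt H$ we have $H\le\sqrt K$. So, up to logarithms, the cost is
$$HSD\min\{K,\sqrt{DK}\}\le HSD^\kappa K^{\max\{1/2,\,2-\kappa\}}.$$
This proves sufficiency.

For necessity, first let $H\to\infty$ with $\varepsilon=1$, and then let $\varepsilon\to0$ with $H=2$. Take the smallest admissible $S$ in each theorem. Up to logarithms, Theorem 2(a) forces $H^\alpha\varepsilon^{-\beta}\gtrsim HK^{1/2}$. Theorem 3 with $A=\lceil K\rceil$ forces $H^\alpha\varepsilon^{-\beta}\gtrsim HK^{2-\kappa}$. Comparing exponents completes the proof. ∎

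## 6 Discussion

In a deterministic game, the players' own randomization still has a cost. With large action sets, it costs as much as transition noise. With small action sets, the factor $H^3/\varepsilon^2$ drops to its square root and no further.

Three questions remain open.

- Corollary 1 determines the best uniform exponents, but not the complexity at every intermediate size $1\ll D\ll K$.
- Theorem 2(a) uses quasi-polynomially many states. With fewer states and polylogarithmic $D$, our bounds leave the horizon exponent between $2$ and $5/2$.
- The additive term $H$ in Theorem 1 can dominate when $\varepsilon>\sqrt H$. We do not know whether it can be removed without increasing the power of $D$.

## A Proof of Lemma 1

If the scan ends in STOP, the other entries sum to less than the debt, and hence to less than $|\theta_j|$. This proves (a).

For the other parts, arrange the entries in uniformly random order and repeat this order periodically. Let $w:\mathbb R\to\mathbb R$ be the linear interpolation of the partial sums, with $w(0)=0$.

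A scan from a negative entry can be realized as follows. Choose a uniform time $t$ in that entry's descending segment. Move right to the first time $t'>t$ with $w(t')=w(t)$. Report STOP if the next copy of the starting entry is reached first. In a successful scan, the number of entries read is the number of integers in $(t,t')$. We ignore the null set of heights attained at integer times.

**Proof of (b).** Give times the measure $|dw|$, so that the segment of entry $j$ has mass $|\theta_j|$. The map $t\mapsto t'$ sends descending times to ascending times and preserves height. It is injective, because $t$ is the last time before $t'$ at that height. Hence it preserves $|dw|$. It also commutes with shifts by a period.

The mass sent to a positive entry $k$ is therefore at most $\theta_k$. Averaging over orders gives $\rho_k\ge0$. If $\sum_k\theta_k\ge0$, all negative mass is matched by (a), so the residuals sum to $\sum_k\theta_k$.

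**Proof of (c).** Fix an integer $r$. The successful scans with $t<r<t'$ have distinct heights. These heights exceed $w(r)$ and are at most
$$\min\Big\{\max_{[r-J,r]}w,\ \max_{[r,r+J]}w\Big\}.$$
Let $\widetilde w(t):=w(t)-t\sum_k\theta_k/J$, which is periodic. If $\sum_k\theta_k\ge0$, the first maximum is at most $w(r)+2\|\widetilde w\|_\infty$. Otherwise the second one is. So the mass of successful scans passing $r$ is at most $2\|\widetilde w\|_\infty$. Summing over one period gives
$$\sum_{j:\theta_j<0}|\theta_j|\,t_j\le2J\,\mathbb E\|\widetilde w\|_\infty.$$

For sampling without replacement, $\widetilde w(r)/(J-r)$ is a martingale on $0\le r<J$, and $\mathbb E\widetilde w(r)^2\le\|\theta\|_2^2$. Doob's inequality yields
$$\mathbb E\max_{0\le r\le J/2}|\widetilde w(r)|\le4\|\theta\|_2,$$
where $r$ ranges over integers. Reversing the order gives the same bound on the other half. Hence $\mathbb E\|\widetilde w\|_\infty\le8\|\theta\|_2$. ∎

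## B Proofs of the auxiliary lower bounds

### B.1 Proof of Lemma 3

**The hidden walks.** Let $P$ be the kernel on $\{\pm1\}^n$ that resamples a uniformly chosen coordinate. A *killed walk* stops with probability $q$ before each step and otherwise moves by $P$.

Put $\chi_j(z):=\mathbf 1\{z_1=\dots=z_j=1\}$, with $\chi_0=1$. Launch one independent killed walk from each of the $q2^n$ vertices with $\chi_k=1$.

Let $\mathsf{end}(z)$ count the walks that stop at $z$. Let $\mathsf{vis}(z)$ count all visits to $z$, including those at time zero. Let $F_j(z_{-j})$ be the net number of crossings of the corresponding edge from $z_j=1$ to $z_j=-1$. Conservation of flow gives
$$\sum_jz_jF_j(z_{-j})=\chi_k(z)-\mathsf{end}(z).\tag{8}$$

**The tests.** Subject $j$ chooses $z_j\in\{\pm1\}$. Subject $1$ also makes a guess $\tau\in\{1,\dots,20\}$. A secret $\sigma$ is drawn uniformly from the same set, independently of the walks.

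Put $M=8n^3$. The list $\Phi_j$ contains
$$\pm z_j,\qquad\pm z_j\big(2\chi_{j-1}(z)-1\big),\qquad\pm z_j\,\mathrm{sgn}\big(F_j(z_{-j})-t\big),$$
where $t$ ranges over the $2M$ half-integers in $(-M,M)$.

The list $\Phi_1$ also contains two *guess tests*. Both equal $1$ if $\mathsf{end}(z)\ge1$ and $\tau\ne\sigma$. Otherwise they equal $z_1$ and $-z_1$, respectively.

The system is $0$-fair: subject $j$ plays $z_j$ uniformly, and subject $1$ also guesses $\sigma$.

**Step 1: no vertex is overloaded.** The kernel $P$ is symmetric. The character indexed by a set $I$ of coordinates has eigenvalue $1-|I|/n$. So for $t\ge n^2$,
$$2^nP^t(z,z')\le(1+e^{-t/n})^n\le2.$$
The expected number of visits to a set $W$ by a killed walk from $z$ therefore satisfies
$$\mathcal G(z,W)\le\sum_{t<n^2}P^t(z,W)+\frac{2|W|}{q2^n}.\tag{9}$$

Fix $z$. By (9) and symmetry, both $\mathcal G(z,z)$ and $\sum_o\mathcal G(o,z)$ are at most $2n^2$, where $o$ ranges over the starting vertices.

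Let $X_o$ count the visits to $z$ by the walk from $o$. Conditional on $X_o\ge1$, it is geometric with mean $\mathcal G(z,z)$. Hence
$$\mathbb EX_o^r\le r!\,(2n^2)^{r-1}\mathcal G(o,z)\qquad(r\ge1).$$
By independence,
$$\mathbb E\,e^{\mathsf{vis}(z)/(4n^2)}\le\prod_o\Big(1+\frac{\mathcal G(o,z)}{2n^2}\Big)\le e.$$
Sum over the $2^n$ vertices and apply Jensen's and Markov's inequalities. For $\mathsf{vis}^*:=\max_z\mathsf{vis}(z)$ and $n\ge5$, this gives
$$\mathbb E\,\mathsf{vis}^*\le4n^3,\qquad\mathbb P(\mathsf{vis}^*>M)\le0.01.\tag{10}$$

**Step 2: endpoints are hard to find.** Fix the algorithm's random coins. In a *modified run*, the guess tests always answer $\pm z_1$. Every answer at $z$ is then determined by the values of $F$ on edges touching $z$.

For a set $W$, let $\mathsf{esc}_W(z)$ be the probability that a killed walk from $z$ never visits $W$. Suppose $z\notin W$, and let $\mathcal E$ be an event determined by $F$ on edges touching $W$. We claim that
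$$\mathsf{esc}_W(z)\,\mathbb E[\mathsf{end}(z)\mathbf 1_{\mathcal E}]\le q\,\mathbb E[\mathsf{vis}(z)\mathbf 1_{\mathcal E}].\tag{11}$$

To see this, fix all walks but one, and consider a finite initial segment of that walk ending at $z$. Given this segment, the walk stops at once with probability $q$. It avoids $W$ from then on with probability $\mathsf{esc}_W(z)$. In both cases the values of $F$ on edges touching $W$ are the same.

Let $\Lambda$ be the sum of the probabilities of those segments for which these values make $\mathcal E$ hold. This walk contributes exactly $q\Lambda$ to $\mathbb E[\mathsf{end}(z)\mathbf 1_{\mathcal E}]$. It contributes at least $\mathsf{esc}_W(z)\Lambda$ to $\mathbb E[\mathsf{vis}(z)\mathbf 1_{\mathcal E}]$. Averaging over the other walks and summing over all walks proves (11).

Define the closure $\overline W:=\{z:\mathsf{esc}_W(z)<1/2\}$. It contains $W$, increases with $W$, and is empty when $W$ is empty. If $|W|\le q2^n/8$, then (9) shows that every $z\in\overline W$ satisfies $\sum_{t<n^2}P^t(z,W)>1/4$. Summing over $z$ gives
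$$|\overline W|\le4n^2|W|.$$

Let $W_t$ be the set of vertices in the first $t$ queries of the modified run, and let $W$ be the final set. Since $2k\le n$, we have
$$|W|\le N_0:=\frac1{3200n^5q}\le\frac{q2^n}8.$$
Each possible transcript of the first $t-1$ queries fixes both $W_{t-1}$ and $W_t$. It is an event determined by $F$ on edges touching $W_{t-1}$. Apply (11) to this event, the set $W_{t-1}$, and each $z\in\overline{W_t}\setminus\overline{W_{t-1}}$. Summing over $z$, transcripts and $t$, and using (10), we get
$$\mathbb E\sum_{z\in\overline W}\mathsf{end}(z)\le2q\,\mathbb E\sum_{z\in\overline W}\mathsf{vis}(z)\le32n^5qN_0=0.01.$$
So with probability at least $0.99$, the modified run queries no endpoint. It then coincides with the true run.

**Step 3: the output violates some test.** Let $\mu$ be the output of the modified run. The secret $\sigma$ is independent of the walks and of $\mu$. At most one guess can carry more than half of the $\mu$-mass of $\{\mathsf{end}\ge1\}$. Hence, with probability at least $0.95$,
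$$\mu(\mathsf{end}\ge1)\le2\mu(\mathsf{end}\ge1,\ \tau\ne\sigma)\le2g_1.\tag{12}$$
The last inequality follows by averaging the two guess tests.

Assume (12) and $\mathsf{vis}^*\le M$. Then $\mathsf{end}\le M$ and $|F_j|\le M$, and we have three bounds.

- By (12), $\mathbb E_\mu\mathsf{end}\le2Mg_1\le2Mng$.
- Since $\sum_t\mathrm{sgn}(F_j-t)=2F_j$, we have $|\mathbb E_\mu z_jF_j|\le Mg_j$.
- The function $2\chi_j-\chi_{j-1}=z_j\chi_{j-1}$ is the average of two tests whose negatives are also tests. So $\mathbb E_\mu\chi_j\ge\frac12\mathbb E_\mu\chi_{j-1}-\frac12g_j$, and therefore $\mathbb E_\mu\chi_k\ge q-ng/2$.

Substituting these into (8) gives $q\le(3M+\frac12)ng$, and hence $g\ge q/(32n^4)$. The total probability of the excluded events is at most $0.05+0.01+0.01<1/10$. ∎

### B.2 Proof of Lemma 4

**The tests.** Put $p=C_1\log B/(\eta^2B)$ for a large constant $C_1$. The assumption on $B$ ensures that $p\le1/800$.

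Each row $a\in\{1,\dots,B\}$ is *clean* independently with probability $p$. Let $U$ be a $B\times B$ matrix of independent signs, with mean $0$ in clean rows and mean $4\eta$ in the others. Let $W$ be an independent $B\times B$ matrix of unbiased signs, which we reveal to the algorithm.

The subject plays a row $a$ and a sign $z$. The tests are $\pm z$, together with $U_{ab}$ and $\pm W_{ab}$ for each column $b$.

**Step 1: typical instances.** For large $C_1$, the following statements hold together with probability at least $0.99$.

(i) There are at least $pB/2$ clean rows. Under a uniform clean row and a uniform sign, every test has mean at most $\eta/4$.

(ii) The average of each row of $U$ is at least its mean minus $\eta$.

(iii) Every distribution $x$ over rows satisfies $\frac1B\sum_b|\langle x,W_{\cdot b}\rangle|\ge\frac12\|x\|_2-\eta$.

Statements (i) and (ii) follow from the Chernoff and Hoeffding inequalities and a union bound.

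For (iii), Khintchine's inequality gives $\mathbb E|\langle x,W_{\cdot b}\rangle|\ge\|x\|_2/2$. Consider the supremum over $x$ of this mean minus the empirical average. It is nonnegative, because the difference vanishes at point masses. By symmetrization and the contraction inequality, its expectation is at most
$$2\,\mathbb E\max_a\frac1B\sum_bW_{ab}\le2\sqrt{2\log B/B}.$$
Markov's inequality now gives (iii).

The hard distribution is the law conditioned on (i)–(iii). By (i), its systems are $(\eta/4)$-fair. Suppose that $g(\mu)<\eta$, and let $x$ be the row marginal of $\mu$. Then (iii) and (ii) imply
$$\|x\|_2\le4\eta\qquad\text{and}\qquad x(\text{clean rows})>1/2.\tag{13}$$

**Step 2: few clean rows are identified.** Work under the unconditioned law. Given a transcript, the row labels are independent. Let $p_a$ be the posterior probability that row $a$ is clean, and put $\psi(u):=u-1-\log u\ge0$.

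A new query to row $a$ of $U$ changes only $p_a$, which is a martingale. By Bayes' rule, the expected increase of $-\log p_a$ is the relative entropy of the answer with respect to an unbiased sign. This is at most $16\eta^2$. After $N_0$ queries,
$$\mathbb E\sum_a\psi(p_a/p)\le16\eta^2N_0.$$

Let $I:=\{a:p_a\ge1/100\}$. Since $\psi(u)\ge u/2$ for $u\ge8$, we obtain $\mathbb E|I|\le3200p\eta^2N_0$. By Cauchy–Schwarz,
$$\mathbb E\big[x(\text{clean rows})\,\mathbf 1\{\|x\|_2\le4\eta\}\big]\le\frac1{100}+4\eta\sqrt{\mathbb E|I|}\le\frac1{50}$$
for $N_0=cB/(\eta^2\log B)$ with $c$ small enough. Thus (13) has probability at most $1/25$. After conditioning on (i)–(iii), its probability is still below $1/10$. ∎
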